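\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{A Sharp Gain Bound for Prescribed Inter-Event Times in Event-Triggered Control of Discrete-Time Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider nonlinear discrete-time delay systems with a Lyapunov--Krasovskii functional for input-to-state stability, and ask when event-triggered control can keep all updates at least $N$ steps apart. For linear gains, let $\mu$ be the decay rate of the functional, $\gamma$ its error gain, and $\ell$ a growth constant of the state increments. Zhang, Braverman and Gharesifard obtained $N=2$ when $\gamma\ell<\mu$. We give a trigger that achieves global asymptotic stability and any given $N\ge2$ when
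\[
\gamma\ell<\kappa_N(\mu):=\frac{\mu^2\left(1-(1-\mu)^N\right)}{N\mu-1+(1-\mu)^N}.
\]
In particular, $\kappa_2(\mu)=\mu(2-\mu)$. This delay-independent bound is optimal. Whenever $\gamma,\ell>\mu$ and $\gamma\ell>\kappa_N(\mu)$, some three-dimensional delay system with these constants has an initial function that no update sequence with gaps of at least $N$ steers to zero. The sufficient condition extends to nonlinear gains without Lipschitz hypotheses.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

An event-triggered controller holds its input until a test on the measured state calls for a new one \citep{Tab07}. In discrete time, nothing is saved if the test fires at every step. Stability must therefore be accompanied by a guarantee on the inter-event times \citep{EDK10}.

For systems without delays, \citet{PN16} gave sufficient conditions under which a time-triggered input can be held for several steps. For systems with delays, \citet{LHSH19} designed triggers by the Razumikhin technique. The work closest to ours is \citet{ZBG23}, abbreviated ZBG below and cited with its arXiv numbering. There, the input is updated when the measurement error $e$ satisfies
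\begin{equation}\label{old}
\chi(\|e(k)\|)>\sigma\alpha_1(\|x(k)\|)+\chi\left(a(1-b)^k\right),
\end{equation}
where $\alpha_1$ and $\chi$ come from a Lyapunov--Krasovskii functional with decay rate $\mu$. Under Lipschitz hypotheses, Theorem~2 of ZBG proves global asymptotic stability. Under a further inequality involving the initial function, it shows that the event sequence is \emph{strongly nontrivial}, meaning that all inter-event times are at least two. For globally Lipschitz data, their Corollary~1 provides suitable parameters when $\gamma\ell<\mu$, in the notation of Definition~\ref{class} below. Later papers in this line treat continuous-time systems \citep{ZGB24,Zha23} and delayed impulsive control in discrete time \citep{ZB23}.

These results do not tell us whether the restriction $\gamma\ell<\mu$ comes from rule~\eqref{old} or from the problem itself, nor what should replace it for longer inter-event times. We answer both questions.

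\textit{Statement of Contributions.} We propose a trigger with two scalar internal variables. It is stabilizing under the Lyapunov--Krasovskii hypothesis alone, and a scalar inequality guarantees any prescribed inter-event time $N$ (Theorem~\ref{Th1}). No Lipschitz condition is imposed, so quadratic functionals are allowed. For linear gains, the inequality can be met whenever $\gamma\ell<\kappa_N(\mu)$ (Corollary~\ref{Cor1}). Without a timer, this uses a bound on the delay and the norm of the initial function. With a timer, it uses neither. For $N=2$, the admissible range of $\gamma\ell$ grows by the factor $2-\mu$.

We then prove a converse for every $N\ge2$ and all $\gamma,\ell>\mu$ (Theorem~\ref{Th2}). If $\gamma\ell>\kappa_N(\mu)$, there is a system with these constants and a suitable delay for which every update sequence with gaps of at least $N$ fails. This includes sequences chosen offline with full knowledge of the system.

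Several ingredients of the trigger are known. Allowing a Lyapunov function to increase beneath a decaying envelope appears in \citet{WL11} and \citet{OC21}, and decrease over several steps underlies finite-step Lyapunov functions \citep{NGGW19}. Internal trigger variables are used by \citet{Gir15} and \citet{PTNA15}. A scalar filter dominating a Lyapunov function appears in \citet{JP98}, and \citet{Zha23} scales a threshold by the initial function. Our contribution is the inter-event guarantee for delay systems and the proof that it is optimal.

Section~\ref{Sec2} states the hypotheses. Section~\ref{Sec3} presents the trigger, and Section~\ref{Sec4} proves the converse. Linear systems and examples are treated in Sections~\ref{Sec5} and~\ref{Sec6}, and Section~\ref{Sec7} lists what remains open.

\section{Preliminaries}\label{Sec2}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and use the standard comparison classes $\mathcal K$ and $\mathcal K_\infty$. For an integer $\tau\ge0$, let $\mathcal C_\tau$ be the space of maps $\phi:\{-\tau,\dots,0\}\to\mathbb R^n$, with $\|\phi\|_\tau=\max_h\|\phi(h)\|$. The history $x_k\in\mathcal C_\tau$ is given by $x_k(h)=x(k+h)$. Consider
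\begin{equation}\label{sys}
x(k+1)=f\big(x_k,p(x(k_i))\big),\quad k_i\le k<k_{i+1},\qquad x_0=\varphi,
\end{equation}
where $f(0,0)=0$, $p(0)=0$, and $0=k_0<k_1<\cdots$ are the event times. If $k_i$ is the last event, we put $k_{i+1}=\infty$. The measurement error is $e(k)=x(k_i)-x(k)$ for $k_i\le k<k_{i+1}$.

\begin{assumption}\label{A1}
There are $V:\mathcal C_\tau\to[0,\infty)$, $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\chi\in\mathcal K$ and $\mu\in(0,1)$ such that, with $\lambda:=1-\mu$,
\[
\alpha_1(\|\phi(0)\|)\le V(\phi)\le\alpha_2(\|\phi\|_\tau),\qquad
V(\phi^*)\le\lambda V(\phi)+\chi(\|y-\phi(0)\|)
\]
for all $\phi\in\mathcal C_\tau$ and $y\in\mathbb R^n$. Here $\phi^*(0)=f(\phi,p(y))$ and $\phi^*(h)=\phi(h+1)$ for $h<0$.
\end{assumption}

This is the input-to-state stability hypothesis of ZBG, except that they also require $V=V_1+V_2$, with $V_1$ depending on the present state and $V_2$ on the past. We replace their Lipschitz conditions by the following notion.

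\begin{definition}\label{incr}
Let $0<r\le1$. A function $\omega\in\mathcal K$ is an \emph{$r$-increment bound} if $\|f(\phi,p(y))-\phi(0)\|\le\omega(s)$ whenever $\alpha_1(\|y\|)\le s$ and $\alpha_1(\|\phi(h)\|)\le r^hs$ for $-\tau\le h\le0$.
\end{definition}

A $1$-increment bound $\omega$ exists if $f$ and $p$ are continuous, and then $s\mapsto\omega(r^{-\tau}s)$ is an $r$-increment bound.

\begin{definition}\label{class}
System~\eqref{sys} belongs to $\mathcal S(\mu,\gamma,\ell)$ if Assumption~\ref{A1} holds with $\alpha_1(s)=s$ and $\chi(s)=\gamma s$, and
\[
\|f(\phi,p(y))-\phi(0)\|\le\ell\max\{\|\phi\|_\tau,\|y\|\}\quad\text{for all }\phi,y.
\]
The dimension and the delay are arbitrary.
\end{definition}

In Corollary~1 of ZBG, $\chi$ and $\alpha_1^{-1}$ have global Lipschitz constants $L$ and $L_1$, and
\begin{equation}\label{growth}
\|f(\phi,p(y))-\phi(0)\|\le\bar L_{1,1}\|\phi(0)\|+\bar L_{1,2}\max_{h<0}\|\phi(h)\|+\bar L_2\|y\|.
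\end{equation}
Replacing $V$ by $L_1V$ puts such a system in $\mathcal S(\mu,\gamma,\ell)$ with $\gamma=LL_1$ and $\ell=\bar L_{1,1}+\bar L_{1,2}+\bar L_2$. Their condition~(28) is exactly $\gamma\ell<\mu$.

Given $\omega\in\mathcal K$, define
\[
\Gamma_0(s)=s,\qquad\Gamma_{j+1}(s)=\lambda\Gamma_j(s)+\chi(j\omega(s)).
\]
These functions will bound the functional $j$ steps after an update. If $\chi(s)=\gamma s$ and $\omega(s)=\ell s$, then $\Gamma_j(s)=(\lambda^j+\gamma\ell T_j)s$, where
\[
T_j:=\sum_{h=0}^{j-1}h\lambda^{j-1-h}=\frac{j\mu-1+\lambda^j}{\mu^2}.
\]
For $N\ge2$, put $\kappa_N=\kappa_N(\mu):=(1-\lambda^N)/T_N$. The number $\mu/\kappa_N$ is the mean of $h=0,\dots,N-1$ with the increasing weights $\lambda^{-h}$. Hence $\kappa_N$ is strictly decreasing in $N$, and
\begin{equation}\label{kappa}
\frac{\mu}{N-1}<\kappa_N<\frac{2\mu}{N-1}.
\end{equation}

\begin{lemma}\label{L1}
For $0<r\le1$ and $1\le j\le N$,
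\[
r^{-j}\Gamma_j(s)\le\max\{\lambda s/r,\ r^{-N}\Gamma_N(s)\}.
\]
\end{lemma}

\begin{proof}
The numbers $E_j=r^{-j}\Gamma_j(s)$ satisfy $E_{j+1}=(\lambda/r)E_j+r^{-j-1}\chi(j\omega(s))$, and the last term is nondecreasing in $j$. Thus $E_{j+2}-E_{j+1}\ge(\lambda/r)(E_{j+1}-E_j)$. Once a difference is nonnegative, so are all later ones. The maximum over $1\le j\le N$ is therefore attained at an endpoint.
\end{proof}

\section{Event-Triggered Control Algorithm}\label{Sec3}

Fix $0<b<\mu$ and put $\rho:=1-b$. The trigger carries the variables
\begin{equation}\label{vars}
\theta(k+1)=\max\{\rho\theta(k),\alpha_1(\|x(k+1)\|)\},\qquad
w(k+1)=\lambda w(k)+\chi(\|e(k)\|),
\end{equation}
with $\theta(0)\ge\alpha_1(\|\varphi(0)\|)$ and $0\le w(0)\le\theta(0)$. Thus $\theta$ is a fading maximum of the observed states, and $w$ accumulates the effect of past errors. For an integer $N_0\ge1$, the event times are
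\begin{equation}\label{rule}
k_{i+1}=\min\left\{k\ge k_i+N_0\ \middle|\ \chi(\|x(k_i)-x(k)\|)>\rho\theta(k)-\lambda w(k)\right\}.
\end{equation}
If $N_0=1$, there is no timer. The rule does not evaluate $V$ or store the history $x_k$.

We call the closed loop \emph{globally asymptotically stable} (GAS) if $x(k)\to0$ for every $\varphi$, and $\sup_k\|x(k)\|\to0$ as $\|\varphi\|_\tau\to0$. Statements about GAS refer to initializations with $\theta(0)\le\alpha_3(\|\varphi\|_\tau)$ for some fixed $\alpha_3\in\mathcal K$. Examples are $\theta(0)=\alpha_1(\|\varphi(0)\|)$ and $\theta(0)=\alpha_1(\|\varphi\|_\tau)$. Set
\[
\delta:=\max\{V(\varphi)-w(0),0\},\qquad M:=\theta(0)+\frac{\lambda\delta}{\mu-b}.
\]

\begin{theorem}\label{Th1}
Let Assumption~\ref{A1} hold, let $N\ge2$, and let the event times be given by \eqref{vars} and~\eqref{rule}.
\begin{itemize}
\item[1)] If $N_0=1$, then $\alpha_1(\|x(k)\|)\le M\rho^k$ for all $k\ge0$, and the closed loop is GAS.

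\item[2)] Let $N_0=1$ and $0<s^*\le\infty$. Suppose that, for some $\rho$-increment bound $\omega$,
\begin{equation}\label{cond}
\Gamma_N(s)\le\rho^Ns\quad\text{for all real }s\in[0,s^*].
\end{equation}
Then $k_{i+1}-k_i\ge N$ whenever $M\rho^{k_i}\le s^*$ and either $k_i\ge\tau$ or $\theta(0)\ge\alpha_1(\|\varphi\|_\tau)$. In particular, if $s^*=\infty$ and $\theta(0)=\alpha_1(\|\varphi\|_\tau)$, then all inter-event times are at least $N$, for every $\varphi$.

\item[3)] Let $N_0=N$. Suppose that, for some $1$-increment bound $\omega$, we have $\Gamma_N(s)<s$ for all $s>0$. Then the closed loop is GAS for every $b\in(0,\mu)$. If $\Gamma_N(s)\le\nu s$ for all $s$ and some $\nu<1$, then $\alpha_1(\|x(k)\|)$ decays exponentially.
\end{itemize}
\end{theorem}

\begin{proof}
Put $U(k)=w(k)+\lambda^k\delta$. Then $U(0)\ge V(\varphi)$ and $U(k+1)=\lambda U(k)+\chi(\|e(k)\|)$. By Assumption~\ref{A1} and induction,
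\begin{equation}\label{dom}
\alpha_1(\|x(k)\|)\le V(x_k)\le U(k),\qquad k\ge0.
\end{equation}

1) Suppose that $w(k)\le\theta(k)$. If $k$ is an event time, then $w(k+1)=\lambda w(k)\le\rho\theta(k)$. Otherwise, $w(k+1)\le\rho\theta(k)$ follows from~\eqref{rule}. By induction,
\[
w(k+1)\le\rho\theta(k)\le\theta(k+1),\qquad k\ge0.
\]
Together with~\eqref{dom}, this gives $\theta(k+1)\le\rho\theta(k)+\lambda^{k+1}\delta$. Hence
\[
\alpha_1(\|x(k)\|)\le\theta(k)\le\rho^k\Big(\theta(0)+\delta\sum_{h\ge1}(\lambda/\rho)^h\Big)=M\rho^k.
\]
Since $\delta\le\alpha_2(\|\varphi\|_\tau)$, GAS follows.

2) Suppose, to the contrary, that $k:=k_{i+1}=k_i+j$ with $1\le j\le N-1$. Put $s=\rho^{-j}\theta(k)$. By the last estimate, $s\le M\rho^{k_i}\le s^*$. Since $\rho^{-t}\theta(t)$ is nondecreasing, $\theta(t)\le\rho^{t-k_i}s$ for $0\le t\le k$. Consequently,
\[
\alpha_1(\|x(t)\|)\le\rho^{t-k_i}s,\qquad k_i-\tau\le t\le k.
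\]
Negative values of $t$ occur only if $k_i<\tau$, and for them we use $\alpha_1(\|x(t)\|)\le\theta(0)\le\rho^{-k_i}s$.

Definition~\ref{incr} now applies to $(x_t,x(k_i))$ for $k_i\le t<k$. It yields $\|x(k_i+h)-x(k_i)\|\le h\omega(s)$ for $0\le h\le j$. Since also $w(k_i)\le\theta(k_i)\le s$,
\[
\lambda w(k)+\chi(\|x(k_i)-x(k)\|)\le\Gamma_{j+1}(s)\le\rho^{j+1}s=\rho\theta(k).
\]
The second inequality uses \eqref{cond} and Lemma~\ref{L1} with $r=\rho$. This contradicts~\eqref{rule}.

3) Let $G(s)=\max\{\rho s,\Gamma_N(s)\}$. This function is continuous and increasing, and $G(s)<s$ for $s>0$. Lemma~\ref{L1} with $r=1$ gives $\Gamma_j\le G$ for $1\le j\le N$. Put $D=\tau+N$ and
\[
Z(k)=\begin{cases}\max\{\theta(k),U(k)\},&k\ge0,\\ \alpha_1(\|\varphi\|_\tau),&k<0,\end{cases}
\qquad H(k)=\max_{k-D\le t\le k}Z(t).
\]
We claim that
\begin{equation}\label{hal}
Z(k+1)\le G(H(k))+\lambda^{k+1}\delta,\qquad k\ge0.
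\end{equation}
Write $k=k_i+j$ with $k_i\le k<k_{i+1}$. If $j\le N-1$, then $U(k_i)\le H(k)$ and $\|e(k_i+h)\|\le h\omega(H(k))$ for $0\le h\le j$. Hence $U(k+1)\le\Gamma_{j+1}(H(k))\le G(H(k))$. If $j\ge N$, then \eqref{rule} gives $w(k+1)\le\rho\theta(k)$, so $U(k+1)\le\rho H(k)+\lambda^{k+1}\delta$. In both cases, $\theta(k+1)\le\max\{\rho\theta(k),U(k+1)\}$ by~\eqref{dom}. This proves~\eqref{hal}.

It follows that $H(k+1)\le H(k)+\lambda^{k+1}\delta$, and therefore
\[
\alpha_1(\|x(k)\|)\le Z(k)\le H(0)+\delta/\mu,\qquad
H(0)\le\max\{\theta(0),V(\varphi),\alpha_1(\|\varphi\|_\tau)\}.
\]
This proves stability and shows that $z=\limsup_kZ(k)$ is finite. By~\eqref{hal}, $z\le G(z)$, so $z=0$.

Finally, suppose that $\Gamma_N(s)\le\nu s$, where we may take $\nu\ge\rho$. Choose $r\in(\lambda,1)$ with $r^{D+1}>\nu$, and let $C=\max\{H(0),\lambda\delta/(r-\nu r^{-D})\}$. Induction in~\eqref{hal} gives $Z(k)\le Cr^k$.
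\end{proof}

\begin{corollary}\label{Cor1}
Let system~\eqref{sys} belong to $\mathcal S(\mu,\gamma,\ell)$, and suppose that $\gamma\ell<\kappa_N(\mu)$. Each of the following choices gives GAS, exponential convergence, and $k_{i+1}-k_i\ge N$ for all $i$ and all $\varphi$:
\begin{itemize}
\item[(a)] $N_0=1$, $\theta(0)=\|\varphi\|_\tau$, and $b>0$ small enough that $\gamma\ell\rho^{-\tau}T_N\le\rho^N-\lambda^N$;
\item[(b)] $N_0=N$, $\theta(0)=\|\varphi(0)\|$, and any $b\in(0,\mu)$.
\end{itemize}
\end{corollary}

\begin{proof}
The hypothesis says that $\lambda^N+\gamma\ell T_N<1$. Thus the inequality in~(a) holds for small $b$, and it is \eqref{cond} with $\omega(s)=\ell\rho^{-\tau}s$ and $s^*=\infty$. For~(b), apply part~3) with $\omega(s)=\ell s$.
\end{proof}

\begin{remark}
Condition~\eqref{cond} also covers the locally Lipschitz case of Theorem~2 of ZBG. Let $M_0$ be the constant called $M$ there, so that $M_0\ge V(\varphi)+aL/(\mu-\sigma-b)$. Suppose that $\alpha_1(\|\varphi\|_\tau)\le M_0$; their proof also needs $\varphi$ to lie in this ball. With $\theta(0)=w(0)=M_0$, part~1) keeps the solution in the ball, where their constants are valid. The proof of part~2) uses the increment bound only along the solution, so we may take $\omega(s)=L_1(\bar L_{1,1}+\bar L_{1,2}\rho^{-\tau}+\bar L_2)s$. Their condition~(11) reads $\omega(M_0)\le\rho a$. For $s\le M_0$, it implies
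\[
\chi(\omega(s))\le L\rho as/M_0\le\rho(\rho-\lambda)s,
\]
whereas \eqref{cond} with $N=2$ requires only $\chi(\omega(s))\le(\rho+\lambda)(\rho-\lambda)s$.
\end{remark}

\begin{remark}
If $\alpha_1(s)=s^2$, then $\alpha_1^{-1}$ is not Lipschitz at zero, and ZBG does not apply. With $\chi(s)=\gamma s^2$ and the increment estimate of Definition~\ref{class}, we can take $\omega(s)=\ell\sqrt s$. The condition of part~3) becomes $\gamma\ell^2\sum_{h=1}^{N-1}h^2\lambda^{N-1-h}<1-\lambda^N$.
\end{remark}

\section{Optimality of the Bound}\label{Sec4}

We now show that no other way of choosing the event times admits a larger constant in Corollary~\ref{Cor1}.

\begin{theorem}\label{Th2}
Let $N\ge2$, $\mu\in(0,1)$, $\gamma>\mu$, $\ell>\mu$ and $\gamma\ell>\kappa_N(\mu)$. There are a delay $\tau$, a system in $\mathcal S(\mu,\gamma,\ell)$ and an initial function $\varphi$ such that
\[
\limsup_{k\to\infty}\|x(k)\|\ge1
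\]
for every finite or infinite sequence of event times with $k_{i+1}-k_i\ge N$ for all $i$. One can take $n=3$, $p(y)=y$, $f$ smooth and globally Lipschitz, and $V(\phi)$ a norm of $\phi(0)$.
\end{theorem}

The restrictions on $\gamma$ and $\ell$ exclude little. If $\gamma<\mu$, taking $y=0$ gives $V(\phi^*)\le(\lambda+\gamma)V(\phi)$, so the plant is already stable with zero input. The case $\ell<\mu$ cannot occur for the functionals $V_1+V_2$ of ZBG. Indeed, let $F(y)=f(\phi,p(y))$, where $\phi(0)=y$ and $\phi$ vanishes elsewhere. Its iterates satisfy $(1-\ell)^k\|y\|\le\|F^k(y)\|\le\lambda^kV_1(y)$, which is impossible if $\ell<\mu$.

The plant in Theorem~\ref{Th2} moves along a straight line at full speed after each update, so that the error grows as fast as possible. The permitted speed is proportional to the largest state in memory. The plant must therefore keep returning to the unit circle, whatever the update times are. We first record two scalar estimates and then construct such a motion.

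\begin{lemma}\label{L2}
Let $N\ge2$, $\kappa\ge\kappa_N$ and $g_j=\lambda^j+\kappa T_j$.
\begin{itemize}
\item[(a)] For $1\le j\le N-1$, we have $g_j\ge1-\mu j(N-j)/(N-1)\ge1-\mu\min\{j,N-j\}$.
\item[(b)] If $N\mu\le2$, then $N\kappa>3\mu/2$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to take $\kappa=\kappa_N$.

(a) The function
\[
\psi(t)=\lambda^t+\kappa\frac{t\mu-1+\lambda^t}{\mu^2}-1+\mu\frac{t(N-t)}{N-1}
\]
vanishes at $0$, $1$ and $N$, and $\psi'''<0$. By the interpolation remainder formula, $\psi(t)=\psi'''(\xi)\,t(t-1)(t-N)/6$ for some $\xi$ depending on $t$. This is nonnegative on $[1,N]$. The second inequality follows from $\max\{j,N-j\}\le N-1$.

(b) Put $t=N\mu$. Since $\lambda^N\le e^{-t}$,
\[
\frac{N\kappa_N}{\mu}=\frac{t(1-\lambda^N)}{t-1+\lambda^N}\ge\frac{t(1-e^{-t})}{t-1+e^{-t}}.
\]
The last quotient exceeds $3/2$ exactly when $\Psi(t):=(3-t)e^t-2t-3>0$. We have $\Psi(0)=\Psi'(0)=0$ and $\Psi''(t)=(1-t)e^t$. Hence $\Psi>0$ on $(0,1]$. On $[1,2]$, the function is concave and $\Psi(2)=e^2-7>0$, so it is positive there too.
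\end{proof}

A \emph{node} is a pair $(z,v)\in\mathbb R^2\times(0,\infty)$. Its components will represent the position and the value of $V$.

\begin{lemma}\label{L3}
Let $\gamma,\ell\ge\mu$. Suppose that $\kappa:=\gamma\ell=\max\{\kappa_N,\mu^2\}$ and that $\kappa<\kappa_j$ for $2\le j<N$. There are a finite set $S$ of nodes and, for each $s\in S$, an eventually constant path $\pi_s(j)=(z_j,v_j)$, $j\ge0$, with $\pi_s(0)=s$, such that:
\begin{itemize}
\item[(P1)] $\|z_j\|\le v_j$, $\ \|z_{j+1}-z_j\|\le\ell$, and $v_{j+1}\le\lambda v_j+\gamma\|z_j-z_0\|$ for all $j$.
\item[(P2)] $\pi_s(j)\in S$ for $j\ge N$, and $\pi_s$ repeats no node until it becomes constant.
\item[(P3)] $S$ contains two \emph{poles} $(P,1)$ and $(Y,1)$ with $\|P\|=\|Y\|=1$. Every path ends at a pole. If $s$ is not a pole, then $\pi_s(j)$ is a pole for all $j\ge N$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Step 1: preliminary bounds.} The numbers $g_j$ of Lemma~\ref{L2} satisfy
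\[
g_0=1,\qquad g_{j+1}=\lambda g_j+\gamma j\ell,\qquad g_j<1\ \ (1\le j\le N-1),\qquad g_N\ge1.
\]
We claim that
\begin{equation}\label{rad}
|1-j\ell|\le g_j,\qquad 1\le j\le N-1.
\end{equation}
The inequality $1-j\ell\le g_j$ follows from Lemma~\ref{L2}(a). For the other inequality, suppose first that $\kappa=\mu^2$. Then $\ell=\mu$ and $g_j=2\lambda^j+j\ell-1\ge j\ell-1$. If instead $\kappa=\kappa_N$, then $g_N=1$, so
\[
(N-1)\kappa=1-\lambda g_{N-1}\le1-\lambda^2.
\]
Since $\gamma\ge\mu$, this gives $(N-1)\ell\le2-\mu$. As $\ell\ge\mu$, we obtain $j\ell-1\le1-(N-j)\mu\le g_j$. This proves~\eqref{rad}. In particular, $(N-1)\ell<2$.

\textit{Step 2: the path from a pole.} Fix a unit vector $P$ and put $Q=(1-N\ell)P$. The path from $(P,1)$ begins with the nodes $((1-j\ell)P,g_j)$, $0\le j\le N-1$.

If $(N+1)\ell\ge2$, continue with $(\max\{1-j\ell,-1\}P,1)$ for $j\ge N$, and put $Y=-P$.

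If $(N+1)\ell<2$, then $\|Q\|<1-\ell$. Let the node at time $N$ be $(Q,1)$, and continue in three stages.
\begin{itemize}
\item[(i)] Stay at $Q$ and replace $v$ by $\min\{3/2,\lambda v+N\kappa\}$ at each step, until $v=3/2$. By Lemma~\ref{L2}(b), $v$ increases strictly and reaches $3/2$ in finitely many steps.
\item[(ii)] Keep $v=3/2$ and move along the circle $\|z-P\|=N\ell$, in finitely many steps of length at most $\ell$, to its first point $X^*$ of norm $1-\ell$. Such a point exists because the circle contains $(1+N\ell)P$.
\item[(iii)] Move to $(Y,1)$, where $Y=X^*/(1-\ell)$, and remain there. This step has length $\ell$.
\end{itemize}

In both cases, $\|z_j-P\|\ge(N-1)\ell$ for $j\ge N$. Hence $\lambda+\gamma\|z_j-P\|\ge1$ by~\eqref{kappa}, so the value $v=1$ can be maintained. The value $3/2$ can be maintained in stage~(ii) by Lemma~\ref{L2}(b). Together with Step~1, this proves (P1) for this path.

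\textit{Step 3: the return paths.} Let $(X,v)$ be a node visited at a time $j\ge N$ in Step~2 that is not a pole. Then $\|X-P\|=N\ell<2$. Either $X=Q$ and $v\ge1$, or else
\[
X\ne Q,\qquad\|X\|\le1-\ell\le\lambda,\qquad v=3/2,\qquad(N+1)\mu<2.
\]
For $1\le j\le N-1$, define the path from $(X,v)$ by
\[
z_j=X+\frac jN(P-X),\qquad
v_j=\begin{cases}g_j,&X=Q,\\ g_j+\lambda^j/2,&X\ne Q,\end{cases}
\]
and let it equal $(P,1)$ for $j\ge N$. The last two inequalities of (P1) follow from the recursion for $g_j$ and~\eqref{kappa}. It remains to check $\|z_j\|\le v_j$ for $1\le j\le N-1$. Write $m=N-j$.

If $X=Q$, then $z_j=(1-m\ell)P$. Since $N\ell<2$, Lemma~\ref{L2}(a) gives $|1-m\ell|\le1-\ell\min\{j,m\}\le g_j$.

If $X\ne Q$, then
\begin{equation}\label{chord}
\|z_j\|^2=\frac mN\|X\|^2+\frac jN-jm\ell^2\le1-\frac mN(1-\lambda^2)-jm\mu^2.
\end{equation}
For $j=1$, the right-hand side is at most $(1+\lambda^2)/2-\mu^2$. This is less than $9\lambda^2/4=v_1^2$, because $11\lambda^2-8\lambda+2>0$.

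For $j\ge2$, use $1-\lambda^2=\mu(2-\mu)\ge N\mu^2$ and $j+1\ge jN/(N-1)$ in~\eqref{chord} to get $\|z_j\|^2\le1-jmN\mu^2/(N-1)$. Since $\sqrt{1-t}\le1-t/2$, Lemma~\ref{L2}(a) yields
\[
\|z_j\|-g_j\le\frac{j}{N-1}\,m\mu\Big(1-\frac{N\mu}2\Big)
\le2\cdot\frac{m\mu}2\Big(1-\frac{N\mu}2\Big)
\le\frac12\Big(1-\frac{j\mu}2\Big)^2\le\frac{\lambda^j}2.
\]
The last two steps are the arithmetic--geometric mean inequality and Bernoulli's inequality $(1-\mu)^{j/2}\ge1-j\mu/2\ge0$.

\textit{Step 4: symmetry.} Let $S_0$ consist of $(P,1)$ and the starting nodes of Step~3. Let $R$ be the reflection of $\mathbb R^2$ that exchanges $P$ and $Y$, acting on the first component of a node. Put $S=S_0\cup RS_0$, and define $\pi_s=R\pi_{Rs}$ for $s\in S\setminus S_0$. The reflection preserves (P1), and (P2) and (P3) hold by construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th2}]
\textit{Choice of constants.} By continuity, there is $\mu'\in(\mu,1)$ with $\gamma,\ell>\mu'$ and $\gamma\ell>\kappa_N(\mu')$. On the segment from $(\mu',\mu')$ to $(\gamma,\ell)$, choose $(\gamma',\ell')$ with
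\[
\gamma'\ell'=\max\{\kappa_N(\mu'),\mu'^2\}.
\]
Then $\mu'\le\gamma'<\gamma$ and $\mu'\le\ell'<\ell$. Replace $N$ by the least integer $N'\ge2$ with $\kappa_{N'}(\mu')\le\gamma'\ell'$. This only strengthens the conclusion. It also preserves the displayed equality, because $\kappa_j$ is strictly decreasing. Apply Lemma~\ref{L3} to $(\mu',\gamma',\ell')$. Choose $J$ such that all paths are constant from time $J$ on, and put $\tau=J+N$.

\textit{Construction of the system.} For $\varepsilon>0$, embed the nodes in $\mathbb R^3$ by $\iota(z,v)=(z,\varepsilon v)$. Define the norm $W(\xi)=\max\{\|\xi\|,|\xi^{(3)}|/\varepsilon\}$, where $\xi^{(3)}$ is the third coordinate. If $\|z\|\le v$, then $W(\iota(z,v))\to v$ as $\varepsilon\to0$. The paths contain only finitely many different transitions, and $\mu'>\mu$, $\gamma'<\gamma$, $\ell'<\ell$. By (P1), we can therefore fix $\varepsilon$ so small that every embedded path $\xi_j=\iota(\pi_s(j))$ satisfies
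\begin{equation}\label{strict}
W(\xi_{j+1})<\lambda W(\xi_j)+\gamma\|\xi_j-\xi_0\|,\qquad\|\xi_{j+1}-\xi_j\|<\ell,\qquad j\ge0.
\end{equation}

Let $\mathcal F$ be the finite set of pairs $d=(\phi,y)$ with the following properties: all values of $\phi$ lie on embedded paths, $\|\phi\|_\tau\ge1$, and $y=\iota(s)$, $\phi(0)=\iota(\pi_s(j))$ for some $s\in S$ and $j\ge0$. Put $\zeta_d=\iota(\pi_s(j+1))$, which is well defined by (P2). Consider the constraints
\begin{equation}\label{cons}
W(\zeta)\le\lambda W(\phi(0))+\gamma\|y-\phi(0)\|,\qquad
\|\zeta-\phi(0)\|\le\ell\max\{\|\phi\|_\tau,\|y\|\}.
\end{equation}
They are convex in $\zeta$. The point $\zeta=\lambda\phi(0)$ satisfies them for all $(\phi,y)$, because $\mu<\ell$. By~\eqref{strict}, the point $\zeta=\zeta_d$ satisfies them in a neighborhood of $d$.

Choose smooth functions $\eta_d:\mathcal C_\tau\times\mathbb R^3\to[0,1]$ with $\eta_d(d)=1$ and with disjoint compact supports inside these neighborhoods. Set $p(y)=y$ and
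\[
f(\phi,y)=\lambda\phi(0)+\sum_{d\in\mathcal F}\eta_d(\phi,y)\big(\zeta_d-\lambda\phi(0)\big).
\]
Then $f$ is smooth and globally Lipschitz, $f(d)=\zeta_d$ on $\mathcal F$, and $\zeta=f(\phi,y)$ satisfies~\eqref{cons} everywhere. In particular, $f(0,0)=0$. The system thus belongs to $\mathcal S(\mu,\gamma,\ell)$ with $V(\phi)=W(\phi(0))$.

\textit{Failure of every update sequence.} Let $\varphi\equiv\iota(P,1)$, and take any event times with gaps of at least $N$. Starting from $s_0=(P,1)$, define
\[
q(k)=\pi_{s_i}(k-k_i)\quad(k_i\le k\le k_{i+1}),\qquad s_{i+1}=q(k_{i+1})\quad(\text{if }k_{i+1}<\infty).
\]
By (P2), every $s_i$ belongs to $S$.

We show that, for every $k\ge0$, the sequence $q$ visits a pole during $[k-\tau,k]$. Let $k_i\le k<k_{i+1}$, and suppose that $q(k)$ is not a pole. If $s_i$ is a pole, then $k-k_i<J$, which suffices. Otherwise, (P3) shows that $k-k_i<N$, that $s_{i-1}$ is a pole, and that $k_i-k_{i-1}<J$. Thus $k-k_{i-1}<\tau$.

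Embedded poles have norm at least one. By induction on $k$, it follows that $(x_k,x(k_i))\in\mathcal F$ and $x(k+1)=\iota(q(k+1))$. Hence $\|x_k\|_\tau\ge1$ for all $k$.
\end{proof}

\section{The Linear Case}\label{Sec5}

Consider
\begin{equation}\label{lin}
x(k+1)=A_1x(k)+A_2x(k-\tau)+BKx(k_i),\qquad k_i\le k<k_{i+1},
\end{equation}
with $\tau\ge1$, $BK\ne0$ and $\|A_1+BK\|+\|A_2\|<1$. Choose $\lambda\in(0,1)$ such that
\begin{equation}\label{lam}
\|A_1+BK\|+\|A_2\|\lambda^{-\tau}\le\lambda,
\end{equation}
and let
\[
V(\phi)=\|\phi(0)\|+\|A_2\|\sum_{h=1}^{\tau}\lambda^{h-\tau-1}\|\phi(-h)\|.
\]
The triangle inequality and~\eqref{lam} give $V(\phi^*)\le\lambda V(\phi)+\|BK\|\,\|y-\phi(0)\|$. So Assumption~\ref{A1} holds with $\alpha_1(s)=s$ and $\chi(s)=\|BK\|s$. A $\rho$-increment bound is $\omega(s)=(\|I-A_1\|+\|A_2\|\rho^{-\tau}+\|BK\|)s$. Parts 1) and~2) of Theorem~\ref{Th1} now give the following.

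\begin{corollary}\label{Cor2}
Suppose that \eqref{lam} holds, $\lambda<\rho<1$, and
\begin{equation}\label{lincond}
\|BK\|\left(\|I-A_1\|+\|A_2\|\rho^{-\tau}+\|BK\|\right)T_N\le\rho^N-\lambda^N.
\end{equation}
Use rule~\eqref{rule} with $N_0=1$ and $\theta(0)=\|\varphi\|_\tau$. Then all inter-event times of~\eqref{lin} are at least $N$, and $\|x(k)\|\le C\rho^k\|\varphi\|_\tau$ with $C$ independent of $\varphi$.
\end{corollary}

\section{Examples}\label{Sec6}

The first two examples use the plants of ZBG.

\begin{example}
Consider~\eqref{lin} with $\tau=1$ and
\[
A_1=\begin{bmatrix}0.95&0\\0.01&1.05\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&-0.01\\-0.01&0\end{bmatrix},
\]
\[
B=\begin{bmatrix}3&0.2\\0.5&1\end{bmatrix},\qquad
K=\begin{bmatrix}-0.1621&0.0324\\0.0810&-0.4862\end{bmatrix}.
\]
\end{example}

Here $\|A_1+BK\|\le0.581$, $\|BK\|\le0.471$, $\|I-A_1\|\le0.06$ and $\|A_2\|=0.01$, so \eqref{lam} holds with $\lambda=0.6$. For $b=0.03$ and $N=3$, the left-hand side of~\eqref{lincond} is below $0.67$ and the right-hand side exceeds $0.69$. All inter-event times are therefore at least three, for every initial function. With the same $b$, ZBG guarantee two.

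\begin{example}
Consider
\[
x(k+1)=x(k)+0.05\cos(x(k))\sin(x(k-1))+2Kx(k_i),
\]
with $K=-0.45$ in place of the gain $-0.3$ used in ZBG.
\end{example}

The functional $V(\phi)=|\phi(0)|+0.18|\phi(-1)|$ gives $\mu=0.72$, $\gamma=0.9$ and $\ell=0.95$. The condition of ZBG fails for these constants, since $\gamma\ell=0.855>\mu$. However, $\kappa_2=0.9216$, so Corollary~\ref{Cor1} applies. For $b=0.02$, we have $\gamma\ell/\rho<0.873<0.882=\rho^2-\lambda^2$. Choice~(a) of that corollary thus gives a strongly nontrivial event sequence without a timer.

The last example shows that $\kappa_2$ is optimal even under the exact growth bound~\eqref{growth} of ZBG, and that equality cannot be allowed in general.

\begin{example}\label{ex3}
Let $n=1$, $\tau=0$ and $p(y)=y$. Put $R(x,y)=\lambda|x|+\mu|y-x|$, and let $f(x,y)$ be the point of $[-R(x,y),R(x,y)]$ nearest to $x-(2-\mu)y$.
\end{example}

The map $f$ is globally Lipschitz, and Assumption~\ref{A1} holds with $V=|x|$ and $\chi(s)=\mu s$. The interval contains $x-\mu y$, so $f(x,y)$ lies between $x-\mu y$ and $x-(2-\mu)y$. Hence \eqref{growth} holds with $\bar L_{1,1}=\bar L_{1,2}=0$ and $\bar L_2=2-\mu$. Thus $\gamma\ell=\mu(2-\mu)=\kappa_2$.

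Direct calculation gives $f(1,1)=-\lambda$, $f(-\lambda,1)=-1$, and $f(x,1)\le-1$ for $x\le-1$. Since $f(cx,cy)=cf(x,y)$ for real $c$, we obtain $|x(k)|\ge|x(k_i)|$ for $k_i+2\le k\le k_{i+1}$. No strongly nontrivial sequence therefore drives a nonzero state to zero.

\section{Conclusions}\label{Sec7}

For discrete-time delay systems with linear gains, $\gamma\ell<\kappa_N(\mu)$ guarantees global event-triggered stabilization with inter-event times of at least $N$. When $\gamma,\ell>\mu$ and $\gamma\ell>\kappa_N(\mu)$, no update rule can give this guarantee for the whole class $\mathcal S(\mu,\gamma,\ell)$. The converse is a worst-case statement, and an individual system may allow longer intervals.

The following questions are not settled here:
\begin{itemize}
\item the borderline $\gamma\ell=\kappa_N(\mu)$, apart from Example~\ref{ex3};
\item the best bound for a fixed delay, or in terms of the three separate constants in~\eqref{growth};
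\item the optimality of Theorem~\ref{Th1} for nonlinear gains.
\end{itemize}

\end{document}
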